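# On the Limits of Memory-Based Methods for Functions of Bounded Weighted Variation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cybenko, Saarinen, Gray, Wu and Khrabrov analyzed nearest neighbor inference through the weighted variation $V(f,g)=\int|\nabla f|\,g^{1-1/d}$ of a target $f$ under a density $g$ on $\mathbf R^d$. Their estimate multiplies $N^{-1/d}V(f,g)$ by a coefficient of order $\sqrt d$. We find the best possible coefficient up to absolute constant factors. We assume noiseless labels and a continuous positive density on a convex body, measure the worst case absolute error away from the boundary, and let the sample size $N$ grow with the other parameters fixed. For rules that answer a query by reading $k$ of the labels of its $K$ nearest neighbors, the best coefficient has order

$$\left(1+\min\left\{d,\ \frac{\log k}{\log(2+d/\log K)}\right\}\right)^{-1/2}.$$

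For unrestricted rules it has order $1/\sqrt d$. For rules that are linear in the labels it has order 1, however many labels they use. In high dimension, $k$ suitably sampled approximate neighbors are better, by a factor of order $\sqrt{\log k}$, than any use of the $k$ exact nearest neighbors.

## 1. Introduction

A memory-based method stores its training sample and answers each query from stored examples nearby. Cybenko, Saarinen, Gray, Wu and Khrabrov [1] viewed such methods as Monte Carlo quadrature, with $k$ sample points standing in for a ball of probability $\rho$. To first order, they bounded the average variation of the target over these balls by

$$\sqrt{d/(2\pi e)}\;\rho^{1/d}\,V(f,g).$$

With $\rho\approx k/N$ and $k$ fixed, this is of order $\sqrt d\,N^{-1/d}V(f,g)$. They asked whether the analysis extends to other memory-based methods, and suggested that approximate neighborhoods might cost little accuracy.

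The exponent $1/d$ cannot be improved, so the question is how small the coefficient can be made. This matters because the coefficient enters the required sample size to the power $d$.

We give three answers, all in the noiseless, interior, large sample setting defined in Section 2. First, the nearest neighbor rule has a coefficient of order 1, and no rule linear in the labels has a smaller order. This covers kernel smoothers, radial basis function interpolation and local polynomial fits, provided they are tuned without the labels. Second, the best coefficient among all rules has order $1/\sqrt d$, and a nonlinear memory-based rule attains it. Third, and this is the main result, we find the whole trade-off between these extremes. It depends on the number $k$ of labels read for a query and on the number $K\approx N\rho$ of neighbors from which they are chosen.

Several earlier results are close. Chaudhuri and Dasgupta [2] obtained nearest neighbor rates from smoothness over balls of given probability. Optimal rates for recovering Sobolev functions from random samples are known, with constants that depend on the dimension [3, 4]. Reitzner, Spodarev and Zaporozhets [5] found the first order error of the nearest neighbor rule for a fixed set of finite perimeter and a homogeneous Poisson sample. Linear smoothers are known to lose in rate on total variation classes with noise and squared error [6]. In our setting they have the optimal rate, and the loss is in the dimension.

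Dimension dependence has been studied for global methods based on low degree expansions, under bounds on Gaussian surface area [7, 8] or the Lipschitz constant [9]. To our knowledge, neither the trade-off in $k$ and $K$ nor the dimension-free lower bound for linear rules has been obtained before.

Section 2 gives definitions and treats nearest neighbor averaging. Section 3 constructs the example that defeats linear rules. Section 4 reviews the Fourier approach and proves an extrapolation lemma. Section 5 contains the main theorem, and Section 6 discusses its consequences.

## 2. Background

Let $d\ge2$ and let $D\subset\mathbf R^d$ be a convex body. Let $d\mu=g\,dx$ be a probability measure on $D$, with $g$ continuous and positive on $D$. Fix a compact set $Q$ that has nonempty interior and lies in the interior of $D$. Targets are real Borel functions $f\in W^{1,1}(D)$, and

$$V(f,g)=\int_D|\nabla f|\,g^{1-1/d}\,dx .$$

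The sample is $S=\{(x_i,f(x_i))\}_{i\le N}$, where the $x_i$ are independent with law $\mu$. A *rule* gives, for each $N$, a measurable and possibly randomized estimate $f_S$. Its worst case error is

$$\mathcal E_N=\sup_{V(f,g)\le1}E\int_Q|f_S-f|\,d\mu .$$

Let $2\le k\le K\le\infty$. A *$(k,K)$-rule* may use $g$ and all the locations $x_i$. To compute $f_S(x)$ it reads at most $k$ labels, adaptively if it wishes, among those of the $K$ nearest neighbors of $x$. It has no other access to the labels. Every rule is an $(\infty,\infty)$-rule. A rule is *linear* if $f_S(x)=\sum_iw_if(x_i)$, where the weights may depend on anything except the labels.

Throughout, $c$ and $C$ are positive absolute constants whose values may change. The meaning of "large $N$" may depend on all the fixed parameters. Let $\omega_d$ be the volume of the unit ball, and let $\beta_d\le d^{-1/2}$ be the mean absolute value of a coordinate of a uniform unit vector. By Stirling's formula,

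$$c\le\sqrt d\,\omega_d^{1/d}\le C,\qquad \beta_d\,\omega_d^{-1/d}\to\frac1{\pi\sqrt e}\quad(d\to\infty).$$

Our upper bounds use *rank rules*. Such a rule applies a fixed, possibly randomized, function to the labels of the $K<\infty$ nearest neighbors, listed in order of distance. Its output must lie between the smallest and largest of those labels. Write $e_\lambda(f,x)$ for its expected absolute error at $x$ when the locations form a Poisson process of intensity $\lambda$ on $\mathbf R^d$.

**Lemma 1** – Suppose a rank rule satisfies

$$\int e_\lambda(f,x)\,dx\le A\lambda^{-1/d}\int|\nabla f|\,dx \tag{1}$$

for every $f\in W^{1,1}_{\rm loc}$ that is periodic under a cubic lattice, with both integrals taken over a period cell. Then $\limsup N^{1/d}\mathcal E_N\le A$.

By dilation, it suffices to check (1) for one value of $\lambda$.

**Proof** – Fix a small $\epsilon>0$. Choose $\delta$ so that every axis-parallel cube $T$ of side $\delta$ meeting $Q$ lies in $D$ and satisfies $\max_Tg\le(1+\epsilon)g_T$, where $g_T=\min_Tg$. Let $T'$ be the concentric cube of side $(1-2\epsilon)\delta$.

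For $x\in Q$, let $e(x)$ be the part of the expected error arising when all $K$ neighbors are within $\epsilon\delta$ of $x$. If $x\in T'$, then on this event the joint density of the ordered neighbors $y_1,\dots,y_K$ is at most

$$\big(N(1+\epsilon)g_T\big)^K\exp\big(-(N-K)g_T\,\omega_d|y_K-x|^d\big).$$

For large $N$ this is at most $(1+2\epsilon)^K$ times the corresponding Poisson density with $\lambda=(N-K)g_T$.

Extend $f|_T$ periodically by reflection in the faces of $T$. By symmetry, (1) holds for the extension with both integrals restricted to $T$. Hence

$$\int_{T'\cap Q}e\,d\mu\le(1+2\epsilon)^{K+1}A\,(N-K)^{-1/d}\int_T|\nabla f|\,g^{1-1/d}dx .$$

Integrating over all translates $T$ that meet $Q$ gives

$$\int_Qe\,d\mu\le(1-2\epsilon)^{-d}(1+2\epsilon)^{K+1}A\,(N-K)^{-1/d}V(f,g).$$

On the remaining event the error is at most $\sum_i|f(x_i)-f(x)|$. For each $i$, that event implies that fewer than $K$ of the other $N-1$ points are within $\epsilon\delta$ of $x$. This latter event is independent of $x_i$, and its probability is exponentially small in $N$, uniformly on $Q$. The Poincaré inequality on $D$ bounds $\iint|f(y)-f(x)|\,d\mu\,d\mu$ by a fixed multiple of $V(f,g)$. The remaining contribution is therefore $o(N^{-1/d})V(f,g)$, uniformly in $f$. Let $N\to\infty$ and then $\epsilon\to0$. □

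For periodic $f$ we have $\int|f(x+y)-f(x)|\,dx\le\int|y\cdot\nabla f|\,dx$. Thus any rotation invariant random vector $Y$ satisfies

$$E\int|f(x+Y)-f(x)|\,dx\le\beta_d\,E|Y|\int|\nabla f|\,dx. \tag{2}$$

At intensity $1/\omega_d$, the $d$th power of the distance to the $i$th neighbor has mean $i$. By (2), Jensen's inequality and Lemma 1, the average of the $k$ nearest labels therefore satisfies

$$\limsup N^{1/d}\mathcal E_N\le\beta_d\,\omega_d^{-1/d}k^{1/d}\le Ck^{1/d}. \tag{3}$$

This removes the factor $\sqrt d$ from the estimate in [1]. For $k=1$ it is essentially the computation in [5].

## 3. The Price of Linearity

All our lower bounds use the following construction. Choose concentric balls $B_0\subsetneq B_1\subset Q$ with volumes $|B_1|\le2|B_0|$, small enough that $g_0/2\le g\le g_0$ on $B_1$ for some $g_0$. Let $\chi$ be a smooth function with values in $[0,1]$, equal to 1 on $B_0$ and to 0 outside $B_1$. Put

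$$r=(Ng_0\omega_d)^{-1/d}.$$

A ball of radius $tr$ contains on average at most $t^d$ sample points from $B_1$. For large $N$ and $x\in B_0$, the following event thus has probability at least $7/8$:

**(a)** Every sample point satisfies $|x_i-x|^d\ge r^d/8$. In particular, $|x_i-x|>r/4$.

Since $V(\chi,g)$ does not depend on $N$, we also have, for large $N$,

$$g_0^{1-1/d}|B_1|\frac{\sqrt d}{r}+V(\chi,g)\le C\mu(B_0)N^{1/d}. \tag{4}$$

Finally, fix a smooth, even, positive definite function $\kappa$ on $\mathbf R$, supported in $[-1,1]$, with $\kappa(0)=1$. The normalized autocorrelation of a smooth bump will do.

**Theorem 1** – Every linear rule satisfies $\liminf N^{1/d}\mathcal E_N\ge c$.

**Proof** – By homogeneity, the error on a real target is at most $\mathcal E_NV(f,g)$. On a complex target it is therefore at most $2\mathcal E_NV(f,g)$.

Let $t$ be a real random variable with characteristic function $\kappa$. It has a rapidly decreasing density. Let $\gamma_t$ be the density of $Y\sim\mathcal N(0,t^{-2}I_d)$, and define

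$$\phi_t(y)=\gamma_t(y)\,e^{\mathrm it|y|^2}.$$

Then $\int|\phi_t|=1$ and $\int|\nabla\phi_t|\le(|t|+2)\sqrt d$. For $v\in\mathbf R^d$,

$$\int\phi_t(y+v)\,e^{-\mathrm it|y|^2}dy=E_Y\,e^{\mathrm it(2Y\cdot v-|v|^2)}=e^{-2|v|^2}e^{-\mathrm it|v|^2}.$$

The average of this over $t$ is $e^{-2|v|^2}\kappa(|v|^2)$. It equals 1 at $v=0$ and vanishes for $|v|\ge1$.

Consider the targets $f_{t,z}(y)=\chi(y)\,\phi_t(4y/r-z)$, where $z\in\mathbf R^d$. Fix $x\in B_0$, locations satisfying (a), and the weights. The signed error at $x$ is

$$\phi_t(4x/r-z)-\sum_iw_i\,\chi(x_i)\,\phi_t(4x/r-z+v_i),$$

where $v_i=4(x_i-x)/r$ has length greater than 1. Multiply by $e^{-\mathrm it|4x/r-z|^2}$, integrate over $z$, and average over $t$. The result is exactly 1, whatever the weights are. So the absolute error, integrated over $z$ and averaged over $t$, is at least 1.

Averaging over the locations, the weights and $x\in B_0$, and using (4), we obtain

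$$\tfrac78\,\mu(B_0)\le2\mathcal E_N\,E_t\int V(f_{t,z},g)\,dz\le C\mathcal E_N\,\mu(B_0)N^{1/d}. \qquad\square$$

## 4. The Fourier Approach and Extrapolation

Klivans, O'Donnell and Servedio [7], using an inequality of Ledoux [10], observed that a set of small surface area has little high frequency content. Thresholding a low pass approximation then recovers the set. We borrow this idea and apply it to every level set of the target. The thresholding makes the rule nonlinear, so Theorem 1 does not apply to it.

The difficulty is to build the low pass filter from a few neighbors. When $\log K\ll d$, all $K$ neighbors lie in a thin spherical shell around the query. We will extrapolate ball averages from radii in this shell to radius zero.

Signed neighbor weights and extrapolation of this kind were used by Samworth [11] and by Okuno and Shimodaira [12] to improve rates for smoother targets. Our targets have no extra smoothness, and the order of extrapolation may be proportional to $d$. We therefore need the filter to stay bounded at all frequencies, even though its weights are exponentially large.

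Put $\nu=d/2$. Averaging over a ball of radius $\sqrt u$ has Fourier multiplier $\Omega(u|\xi|^2/4)$, where $\Omega(0)=1$ and

$$(-1)^n\Omega^{(n)}(z)=\Gamma(\nu+1)\,z^{-(\nu+n)/2}J_{\nu+n}(2\sqrt z),\qquad n\ge0 .$$

We use these standard facts about Bessel functions [13], valid for $\alpha,t>0$:

$$|J_\alpha(t)|\le\min\left\{1,\frac{(t/2)^\alpha}{\Gamma(\alpha+1)}\right\},\qquad J_\alpha(t)>0\ \text{ for }t\le\alpha .$$

**Lemma 2** – Let $\theta=e^{1/50}$, $1\le m\le\nu/12$ and $1\le u_0<\dots<u_m\le\theta$. Let $a_j=\prod_{i\ne j}u_i/(u_i-u_j)$ be the Lagrange weights for extrapolation to zero. Then for all $z\ge0$,

$$\Big|1-\sum_ja_j\,\Omega(u_jz)\Big|\le C\min\Big\{1,\frac z{m\nu}\Big\}.$$

**Proof** – Since $\sum a_j=1$, we may assume $z>0$. Put $z_j=u_jz$. Newton's interpolation formula and the mean value theorem for divided differences give

$$1=\Omega(0)=\sum_{n=0}^{m+1}t_n,\qquad t_n=\frac{z_0\cdots z_{n-1}}{n!}\,(-1)^n\Omega^{(n)}(\zeta_n).$$

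Here $\zeta_n\in[z,\theta z]$ for $n\le m$, and $\zeta_{m+1}\in[0,\theta z]$. The quantity to be bounded is the remainder $|t_{m+1}|$.

The Bessel bound gives $|\Omega^{(n)}|\le\nu^{-n}$, so

$$|t_{m+1}|\le\frac{(\theta z/\nu)^{m+1}}{(m+1)!}\le\Big(\frac{3z}{m\nu}\Big)^{m+1}.$$

This proves the lemma when $3z\le m\nu$. It remains to show that $|t_{m+1}|\le C$ for all $z$.

If $\theta z\le\nu^2/4$, every $t_n$ is nonnegative, and so $0\le t_{m+1}\le1$. If $\theta z>\nu^2/4$, then for $n\le m$,

$$|t_n|\le\Gamma(\nu+1)\frac{\theta^nz^{(n-\nu)/2}}{n!}\le\Gamma(\nu+1)\Big(\frac{2\theta}\nu\Big)^\nu\frac{(\nu/2)^n}{n!}\le Ce^{-\nu/4}\frac{(\nu/2)^n}{n!}.$$

The last step uses Stirling's formula and $\log(2\theta/e)<-0.28$. Finally,

$$\sum_{n\le m}\frac{(\nu/2)^n}{n!}\le4^me^{\nu/8}\le e^{\nu/4},$$

so $|t_{m+1}|\le1+\sum_{n\le m}|t_n|\le C$. □

## 5. Analysis of Rules That Read $k$ Labels

For $2\le k\le K\le\infty$, define

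$$M=1+\min\left\{d,\ \frac{\log k}{\log(2+d/\log K)}\right\},$$

with $\log\infty=\infty$ and $d/\infty=0$.

**Theorem 2** – In the setting of Section 2, every $(k,K)$-rule satisfies

$$\liminf_{N\to\infty}N^{1/d}\mathcal E_N\ge\frac c{\sqrt M}.$$

There is a $(k,K)$-rule, depending only on $d$, $k$ and $K$, that satisfies

$$\limsup_{N\to\infty}N^{1/d}\mathcal E_N\le\frac C{\sqrt M}.$$

**Outline of Proof** – The squared distances to the $K$ neighbors have relative spread about $\eta=(\log K)/d$. Extrapolation of order $m$ from such a range improves the resolution by $\sqrt m$ and magnifies sampling error by $(C/\eta)^m$. With $k$ labels we can afford $m$ of order $\log k/\log(C/\eta)$.

For the lower bound we draw the target from a Gaussian field, a standard device for Monte Carlo lower bounds [14]. The field is designed so that one Gaussian variable has a large effect at the query and almost none at the readable points. A faint high frequency component hides what remains.

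**Proof of the upper bound** – If $M$ is below a large absolute constant, use the nearest neighbor rule and (3). Otherwise replace $K$ by $\min\{K,\lfloor e^{d/100}\rfloor\}$, and then $k$ by $\min\{k,K\}$. This changes $M$ by a bounded factor. Set

$$\eta=\frac{\log K}d\le\frac1{100},\qquad m=\left\lfloor\frac{\log k}{16\log(12/\eta)}\right\rfloor,\qquad q=\left\lfloor\frac k{m+1}\right\rfloor.$$

Then $m\ge\max\{1,cM\}$, $m\le(\log k)/100\le\nu/12$, and $q\ge\sqrt k$.

For $0\le j\le m$, let $n_j=\lfloor K^{1/2+j/(2m)}\rfloor$ and $u_j=n_j^{2/d}\in[1,\theta]$. Since $K^{1/(2m)}\ge4$, we have $n_{j+1}/n_j\ge K^{1/(4m)}$, and hence $u_{j+1}-u_j\ge\eta/(2m)$. The weights of Lemma 2 therefore satisfy

$$\sum_j|a_j|\le\sum_j\frac{(2\theta m/\eta)^m}{j!\,(m-j)!}\le\Big(\frac{12}\eta\Big)^m\le k^{1/16}. \tag{5}$$

*The rule.* For each $j$, draw $q$ points uniformly, with replacement, from the $n_j$ nearest neighbors of $x$, and read their labels. Let $A_j(s)$ be the fraction of these labels that exceed $s$. Output

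$$f_S(x)=\int_{\mathbf R}\Big(\mathbf 1\Big\{\sum_ja_jA_j(s)>\tfrac12\Big\}-\mathbf 1\{s<0\}\Big)ds .$$

This is a median with signed weights. It reads at most $k$ labels. Since $\sum a_j=1$, its output lies between the smallest and largest of them, so it is a rank rule.

We verify (1) with $\lambda=1/\omega_d$. Let $h_s=\mathbf 1\{f>s\}$. Since $h_s$ takes only the values 0 and 1,

$$|f_S(x)-f(x)|\le4\int\Big(\sum_ja_jA_j(s)-h_s(x)\Big)^2ds. \tag{6}$$

We will also use the identity

$$\int\big(h_s(x)-h_s(y)\big)^2ds=|f(x)-f(y)|. \tag{7}$$

Let $H_j(s,x)$ be the average of $h_s$ over the ball of radius $n_j^{1/d}$ centered at $x$.

*Bias.* By Lemma 2, the squared multiplier of the map $h_s\mapsto h_s-\sum a_jH_j$ is at most $C(1-e^{-|\xi|^2/(2md)})$. Let $Z$ be a standard Gaussian vector. Parseval's identity gives

$$\int\Big(h_s-\sum_ja_jH_j\Big)^2dx\le C\,E\int\big(h_s(x+Z/\sqrt{md})-h_s(x)\big)^2dx .$$

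By (7) and (2), the integral of this over $s$ is at most $C(md)^{-1/2}\int|\nabla f|$.

*Sampling error.* Fix $j$ and write $n=n_j$. Let $R$ be the distance to the $(n+1)$st neighbor. Given $R$, the $n$ nearest neighbors are independent and uniform in the ball of radius $R$.

Let $\pi(R)$ be the fraction of that ball on which $h_s\ne h_s(x)$. The uniform laws on the balls of radii $R$ and $n^{1/d}$ differ in total variation by at most $|R^d/n-1|$. Splitting into conditional variance and squared conditional bias gives

$$E\big[(A_j-H_j)^2\mid R\big]\le\Big(\frac1q+\frac1n\Big)\pi(R)+\Big|\frac{R^d}n-1\Big|\,\big(\pi(R)+\pi(n^{1/d})\big).$$

For each fixed radius $R$, (7) and (2) give $\iint\pi(R)\,ds\,dx\le R\,d^{-1/2}\int|\nabla f|$. The variable $R^d$ has the Gamma distribution with shape $n+1$, whatever $x$ is. Hence $E(R^d/n-1)^2\le3/n$ and $ER^2\le(n+1)^{2/d}\le C$. By the Cauchy–Schwarz inequality,

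$$\iint E(A_j-H_j)^2ds\,dx\le\frac C{\sqrt d}\Big(\frac1q+\frac1{\sqrt n}\Big)\int|\nabla f|\le\frac{Ck^{-1/4}}{\sqrt d}\int|\nabla f|.$$

By (5), the same integral for $\sum_ja_j(A_j-H_j)$ is at most $Ck^{-1/8}d^{-1/2}\int|\nabla f|$. Also $k^{-1/8}\le C/\sqrt m$.

Inserting both estimates into (6), and using $d^{-1/2}\le C\lambda^{-1/d}$, proves (1) with $A=C/\sqrt m$. Lemma 1 completes the proof. □

**Proof of the lower bound** – We use $B_0$, $B_1$, $\chi$, $r$ and $\kappa$ from Section 3. Recall that a centered stationary Gaussian field with a $C^2$ covariance $\Phi$ has a jointly measurable version with paths in $W^{1,2}_{\rm loc}$, and that $E|\nabla G|^2=-\Delta\Phi(0)$.

*Step 1: Reduction to a variance bound.* Let $n\ge1$. Suppose that for all large $N$ there is such a field $G$, independent of the locations, with

$$\operatorname{Var}G(x)\le C,\qquad E|\nabla G|^2\le Cnd/r^2 . \tag{8}$$

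Suppose also that for each $x\in B_0$, with probability at least $1/2$ over the locations,

$$\operatorname{Var}\Big(G(x)+\sum_ic_iG(y_i)\Big)\ge c \tag{9}$$

for all real $c_i$ and every set of sample points $y_i\in B_1$ that the rule is allowed to read. We claim that $\liminf N^{1/d}\mathcal E_N\ge c/\sqrt n$.

Take the random target $f=\tau\chi\min\{1,\max\{0,G\}\}$, with $\tau>0$ to be chosen. We may assume $0\le f_S\le\tau$, since clipping only reduces the error. Labels outside $B_1$ are zero and carry no information. Whenever the rule reads a point $y\in B_1$, reveal $G(y)$ to it.

Fix $x\in B_0$, locations satisfying (9), and the rule's internal randomness. The event that a particular sequence of points is read is determined by the values of $G$ at those points. Hence, given everything revealed, $G(x)$ is Gaussian, with variance between $c$ and $C$ by (8) and (9). Its conditional mean has second moment at most $C$, so it is bounded by an absolute constant with probability at least $1/2$. When this happens, each of the events $G(x)\le0$ and $G(x)\ge1$ has conditional probability at least $c$. It follows that

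$$E\int_{B_0}|f_S-f|\,d\mu\ge c_1\tau\mu(B_0)$$

for an absolute constant $c_1>0$.

By (8) and (4), $EV(f,g)\le C\tau\mu(B_0)\sqrt n\,N^{1/d}$. Choose $\tau$ to make this bound equal to $c_1/2$. The event $V(f,g)>1$ then has probability at most $c_1/2$, so it contributes at most $c_1\tau\mu(B_0)/2$ to the expected error. Therefore

$$\mathcal E_N\ge c_1\tau\mu(B_0)/2\ge cN^{-1/d}/\sqrt n,$$

as claimed.

*Step 2: Unrestricted rules.* Let $\varphi(y)=(1-64|y|^2/r^2)_+^d$, and give $G$ the covariance $\varphi*\varphi/\|\varphi\|_2^2$. Then $G$ has variance 1, and a beta integral gives

$$E|\nabla G|^2=\frac{\|\nabla\varphi\|_2^2}{\|\varphi\|_2^2}=\frac{64}{r^2}\cdot\frac{5d^3}{2(2d-1)}\le\frac{Cd^2}{r^2}.$$

The covariance vanishes beyond distance $r/4$. On event (a), $G(x)$ is thus independent of the values at all the sample points, and (9) holds. Step 1 gives the lower bound $c/\sqrt d$ for every rule.

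It remains to treat $k<\infty$ and to establish (8) and (9) with

$$n\le C\Big(1+\frac{\log k}{\log(2+d/\log K)}\Big). \tag{10}$$

*Step 3: The locations.* For $x\in B_0$, write $u(y)=|y-x|^2/r^2$. Besides (a), we require two more events:

**(b)** If $K<\infty$, the $K$ nearest neighbors satisfy $|y-x|^d\le32Kr^d$.

**(c)** Any two distinct sample points $y,y'\in B_1$ satisfy $|y-y'|\ge r/\big(4(1+u(y))\big)$.

For large $N$, the ball in (b) contains on average at least $16K$ points. By Chebyshev's inequality, (b) fails with probability at most $1/8$. The expected number of ordered pairs violating (c) is at most

$$4^{-d}\int_0^\infty(1+t^2)^{-d}\,\mathrm d(t^d)\le2\cdot4^{-d}\le\tfrac18 .$$

So (a), (b) and (c) hold together with probability at least $5/8$. Assume them from now on.

*Step 4: A polynomial.* We construct $P(w)=\sum_jb_jw^j$ of degree at most $2n$, depending only on $d$, $k$ and $K$, with $n$ as in (10) and

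$$P(1)=1,\qquad\sum_j|b_j|\le C,\qquad\big|P(9^{-u(y)})\big|\le\frac1{k^2(1+u(y))^2} \tag{11}$$

at each of the $K$ nearest neighbors $y$. Put $\sigma=\log(32K)/d$. Since $K\ge2$, we have $d/\log K\le6/\sigma$.

If $\sigma>1/100$, take $P(w)=w^n$ with $n=\lceil8\log k\rceil+1$. Then (10) holds. By (a) we have $u(y)\ge1/8$, so $9^{-(n-1)u(y)}\le k^{-2}$. Together with $9^{-u}\le(1+u)^{-2}$, this proves (11).

If $\sigma\le1/100$, take

$$P=p^n,\qquad p(w)=\frac{(9w-1)(w+1)}{16},\qquad n=\left\lceil\frac{2\log k}{\log(1/\sigma)}\right\rceil+1 .$$

Again (10) holds. By (a) and (b), $1-2\sigma\le u(y)\le1+3\sigma$, and hence $|p(9^{-u(y)})|\le\sigma$. Thus $|P(9^{-u(y)})|\le\sigma k^{-2}$, which gives the last condition in (11).

The bound on the coefficients follows from a classical stability argument for difference schemes; compare [15]. For $|\alpha|\le\pi$,

$$|p(e^{\mathrm i\alpha})|^2=\Big(1+\tfrac9{16}\sin^2\tfrac\alpha2\Big)\Big(1-\sin^2\tfrac\alpha2\Big)\le e^{-c\alpha^2}.$$

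Let $j_0=np'(1)$. Then

$$\sum_j(j-j_0)b_jw^j=n\,p(w)^{n-1}\big(wp'(w)-p'(1)p(w)\big),$$

and the last factor vanishes at $w=1$. Parseval's identity gives $\sum b_j^2\le Cn^{-1/2}$ and $\sum(j-j_0)^2b_j^2\le Cn^{1/2}$. Therefore

$$\Big(\sum_j|b_j|\Big)^2\le\sum_j\Big(1+\frac{(j-j_0)^2}n\Big)b_j^2\cdot\sum_j\Big(1+\frac{(j-j_0)^2}n\Big)^{-1}\le C .$$

*Step 5: The field.* Let $G_j$ and $W_l$ be independent centered stationary Gaussian fields. At lag $v$, their covariances are respectively

$$9^{-j|v|^2/r^2}\qquad\text{and}\qquad E_Z\,\kappa\big(2^{l+1}k\,Z\cdot v/r\big),$$

where $Z$ is a standard Gaussian vector. The second is a turning bands covariance in the sense of Matheron [16]. Put

$$G=\sum_j|b_j|^{1/2}G_j+\frac1k\sum_{l\ge0}8^{-l/2}W_l .$$

All the component fields have variance 1. Moreover, $E|\nabla G_j|^2\le Cjd/r^2$ and $E|\nabla W_l|^2\le C4^lk^2d/r^2$. So the covariance series converges in $C^2$, and (8) holds.

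Let $y_0=x$, and let $y_1,y_2,\dots$ be at most $k$ distinct readable points in $B_1$. Write $u_i=u(y_i)$ and $L=\sum_{i\ge0}c_iG(y_i)$, with $c_0=1$. We must bound $\operatorname{Var}L$ from below.

For fixed $l$ and $Z$, the matrix with entries $\kappa(2^{l+1}k\,Z\cdot(y_i-y_{i'})/r)$ is positive semidefinite and has unit diagonal. Call $i$ *isolated* if all the off-diagonal entries in its row vanish. The quadratic form of the matrix is at least the sum of $c_i^2$ over isolated $i$.

For $i\ge1$, take the least $l$ with $2^l\ge4(1+u_i)$. By (a) and (c), each of the at most $k$ other points is at distance at least $2^{-l}r$ from $y_i$. Each off-diagonal entry in row $i$ is then nonzero with probability at most $1/(2k)$. So $i$ is isolated with probability at least $1/2$. Since $2^l\le8(1+u_i)$, summing the contributions of the $W_l$ gives

$$\operatorname{Var}L\ge\frac c{k^2}\sum_{i\ge1}\frac{c_i^2}{(1+u_i)^3}.$$

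By (11) and the Cauchy–Schwarz inequality, it follows that

$$\Big|\sum_{i\ge1}c_iP(9^{-u_i})\Big|\le C\sqrt{\operatorname{Var}L}. \tag{12}$$

Now let $U=\sum_j\operatorname{sign}(b_j)\,|b_j|^{1/2}G_j(x)$. Its variance is $\sum|b_j|\le C$, and its covariance with $G(y)$ is $P(9^{-u(y)})$. Hence

$$\Big|1+\sum_{i\ge1}c_iP(9^{-u_i})\Big|=|\operatorname{Cov}(L,U)|\le C\sqrt{\operatorname{Var}L}. \tag{13}$$

Together, (12) and (13) give $1\le C\sqrt{\operatorname{Var}L}$, which is (9). Steps 1 and 2 now give the lower bound $c\max\{d^{-1/2},n^{-1/2}\}\ge c/\sqrt M$. □

## 6. Discussion

The table lists the order of the best coefficient of $N^{-1/d}V(f,g)$ for several classes of rules. The corresponding coefficient in the estimate of [1] has order $\sqrt d$.

| Class of rules | Best coefficient |
|---|---|
| Linear in the labels, using any number of them | $1$ |
| Any function of the $d^a$ nearest examples, $a\ge1$ fixed | $1$, with constants depending on $a$ |
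| Any $k$ labels among the $K\ge2^d$ nearest | $1/\sqrt{\min\{d,\log k\}}$ |
| Unrestricted | $1/\sqrt d$ |

The estimate of [1] can thus be improved by a factor of order $d$, and no further. At sufficiently small error, a linear rule needs at least $(cd)^{d/2}$ times as many samples as the signed median of Section 5 for the same worst case guarantee. A memory-based method can be optimal up to an absolute constant in the error, but only by reading exponentially many labels per query.

The theorem also supports the Monte Carlo view in [1], in a stronger form than was proposed there. For fixed $k$ and large $d$, no processing of the $k$ exact nearest neighbors improves on the single nearest neighbor by more than an absolute constant. Spending the same $k$ reads on random points from larger neighborhoods gains a factor of order $\sqrt{\log k}$. Approximate neighbors help because their distances from the query vary enough to support extrapolation.

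These are worst case statements, and the hard targets depend on $N$. The absolute constants have not been optimized, so the proofs show a gain only for large $d$ and $k$. We have not treated label noise or the error near the boundary of $D$. For finite $k$, the model also excludes tables whose labels were processed before the query arrived. It would be interesting to know how much such processing changes the trade-off, and whether $\sqrt d$ times the best unrestricted coefficient has a limit.
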